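# The Price of Rare Switching in Bandits with Delay-Dependent Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit model of Cella and Cesa-Bianchi, an arm pays less if it was pulled recently, and the learner competes against the best policy that cycles over a prefix of the sorted arms. Given the ordering of the $k$ arms, their algorithm has regret $\widetilde O(\sqrt{kT}+k^2)$ in $T$ rounds and switches policy $O(k\ln\ln T)$ times. We determine, up to logarithmic factors, how far this can be improved. Over all instances, the minimax regret is $\min\{\sqrt{kT},T^{2/3}\}+k$. When the arms recover at comparable rates it drops to $\min\{k^{1/4}\sqrt T,T^{3/5}\}+k$, but only for learners that switch very often. For $T\ge k^3$, a learner making $T/k^2$ switches still suffers regret $\Omega(\sqrt{kT})$, and about $T/k$ switches are necessary and sufficient for the optimal rate. We prove lower bounds for every switching budget and every switching cost in $[0,1]$. A single algorithm matches them whenever the budget exceeds $\widetilde O(\min\{k,T^{1/3}\})$.

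## 1 Introduction

In stochastic multiarmed bandits, a learner loses almost nothing by changing its action rarely: $O(k\ln\ln T)$ switches suffice for nearly optimal regret (Cesa-Bianchi et al., 2013). This matters in applications such as music streaming, where an action may be a whole playlist and replacing it is costly.

Listeners also tire of what they have just heard. Cella and Cesa-Bianchi (2020) capture this with the B2DEP model, in which the expected payoff of an arm drops after a pull and then returns to a baseline. They study the *ranking policies* $\pi_1,\dots,\pi_k$, where $\pi_m$ cycles over the $m$ arms with the largest baselines. By treating these policies as the actions of a bandit problem, they learn the best one with regret $\widetilde O(\sqrt{kT}+k^2)$ and $O(k\ln\ln T)$ switches. To explain an experiment, they also observe that alternating between two tied ranking policies can pay more than either one (their Fact 1).

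In this paper we show that this observation changes the minimax rate. Bandit problems are usually hardest when many actions are nearly tied. Here, if too many ranking policies are nearly tied, the learner may beat all of them without finding out which is best.

The following calculation suggests the threshold. Suppose that all arms recover at comparable rates, and that $J$ policies are $\varepsilon$-optimal and need separate tests. Payoffs must then rise by about $\varepsilon$ from each of their cycle lengths to the next, since otherwise a test of the longer cycle would also settle the shorter. Alternating the shortest cycle with the median one gives about $J$ arms an extra rest worth about $J\varepsilon$ each. This gain of $J^2\varepsilon$ recurs every $O(k)$ rounds, so it outweighs the loss of $\varepsilon$ per round once $J\gg\sqrt k$. A learner that switches freely therefore faces only about $\sqrt k$ alternatives, while a learner that switches rarely faces all $k$.

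We call such instances *balanced*, and define them in Section 3. They include every instance whose arms share a delay parameter and have baselines within a constant factor of each other. The table lists the main cases of our results.

| Instances | Switching | Minimax regret, up to logarithmic factors |
|---|---|---|
| all | free, or unit cost | $\min\{\sqrt{kT},\,T^{2/3}\}+k$ |
| balanced | free | $\min\{k^{1/4}\sqrt T,\,T^{3/5}\}+k$ |
| balanced | unit cost | $\min\{\sqrt{kT},\,T^{3/5}\}+k$ |
| balanced, $T\ge k^4$ | budget $k\ln T\lesssim S\le T/k^2$ | $\sqrt{kT}$ |
| balanced, $T\ge k^4$ | budget $T/k^2\le S\le T/k$ | $T^{3/4}S^{-1/4}$ |

In Section 4 we prove the lower bounds. They hold even if the learner may cycle over any set of arms in any order. In Section 5 we match them with an algorithm that plays only ranking policies and is not told whether the instance is balanced.

## 2 Related works

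The model, the benchmark and the benefit of alternating two exactly tied policies are due to Cella and Cesa-Bianchi (2020). We know of no improvement of their Theorem 3 that exploits the known ordering, and of no lower bound for this problem. The classical $\Omega(\sqrt{kT})$ bound does not apply, because a stationary bandit with a known ordering is trivial.

Other models of recovering payoffs were introduced by Kleinberg and Immorlica (2018), Basu et al. (2019), and Pike-Burke and Grünewälder (2019). For general nondecreasing payoff functions, Simchi-Levi et al. (2021) and Papadigenopoulos et al. (2022) bound the regret against approximately optimal schedules. Laforgue et al. (2022) obtain regret $\widetilde O(kT^{3/4})$ against the optimal policy in a wider model. These works use different benchmarks and do not trade regret against changes of playlist.

In ordinary stochastic bandits, Simchi-Levi and Xu (2019) show that $\Theta(k\ln\ln T)$ switches are necessary and sufficient for nearly optimal regret. Nearly linear numbers of switches are known to be needed against an adversary (Dekel et al., 2014; Altschuler and Talwar, 2018). There the switches provide information. In our problem almost all of them occur after learning has stopped, and they provide payoff.

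We borrow several tools. Lemma 1 is the averaging argument of Auer et al. (2002). Hiding a small step in a monotone curve, so that one of many tied actions becomes best, comes from lower bounds for posted prices (Kleinberg and Leighton, 2003; Cesa-Bianchi et al., 2019). The same mechanism produces our $T^{2/3}$ term. Our bound on the payoff of arbitrary schedules uses the per-arm constraint of the linear program in Papadigenopoulos et al. (2022). The algorithm uses confidence levels in the style of Auer and Ortner (2010), and it tests a uniformly random surviving action, as Cohen et al. (2016) do for unknown feedback graphs.

## 3 The B2DEP setting with switches

There are $k$ arms $\mathcal K=\{1,\dots,k\}$ and a known horizon $T\ge k\ge2$. At round $t$ the learner pulls an arm $I_t$. The *delay* $\tau_t$ is the time since the previous pull of that arm, with $\tau_t=\infty$ for a first pull. The learner observes a payoff in $[0,1]$ whose conditional mean is $\mu_{I_t}(\tau_t)$, where

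$$
\mu_i(\tau)=\begin{cases}h(\tau)\,\mu_i&\text{if }\tau\le d_i,\\ \mu_i&\text{otherwise.}\end{cases}
$$

The baselines $\mu_i\in[0,1]$, the integer delay parameters $d_i\ge1$ and the nondecreasing function $h:\mathbb N\to[0,1]$ are unknown. (In the original notation, $h=1-f$.) The ordering $\mu_1\ge\dots\ge\mu_k$ is known.

A *pass* of $\pi_m$ pulls arms $1,\dots,m$ in order. Repeating it yields the average payoff

$$
g(m)=\frac1m\sum_{i\le m}\mu_i(m).
$$

Let $g^\star=\max_m g(m)$. The *ghost policy* $\pi_{\rm ghost}$ is a ranking policy attaining $g^\star$, and $G_T(\pi_{\rm ghost})$ is its expected total payoff.

A *playlist* is a sequence of distinct arms. The learner cycles over its current playlist and may start a new one at any round, which counts as a *switch*. Every way of pulling arms can be implemented with fewer than $T$ switches, using playlists of length one. If the learner makes $\Sigma_T$ switches, each of cost $c\in[0,1]$, its regret is

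$$
R_T=G_T(\pi_{\rm ghost})-\sum_{t=1}^T\mu_{I_t}(\tau_t)+c\,\Sigma_T .
$$

A learner has *budget* $S\in\{1,\dots,T\}$ if $\Sigma_T\le S$ always. Unrestricted learning is the case $S=T$, $c=0$.

For $\beta\in[0,1]$, an instance is *$\beta$-balanced* if

$$
\mu_i(\tau')-\mu_i(\tau)\ge\beta\big(\mu_j(\tau')-\mu_j(\tau)\big)\qquad\text{for all } i,j\in\mathcal K,\ 1\le\tau<\tau'\le k .
$$

Every instance is $0$-balanced. An instance is *homogeneous* if $d_1=\dots=d_k$ and all baselines lie in $[1/2,1]$. Homogeneous instances are $\frac12$-balanced. In the table, "balanced" refers to any fixed $\beta\in(0,1/2]$.

Our bounds have the form $\sqrt{NT}+k$, where $N$ is an effective number of policies. Define

$$
N_0=\min\{k,T^{1/3}\},\qquad Q=\min\{\sqrt k,T^{1/5}\}+\sqrt{T/S}+(c^2T)^{1/5},
$$

and $N_\beta=\min\{N_0,\,Q/\sqrt\beta\}$ for $\beta>0$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ in the theorems and proofs are universal.

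## 4 Lower bounds

A set of instances *forces regret $\rho$* on a learner if, on at least one of them, $\mathbb E R_T\ge\rho$ and $\mathbb P(R_T\ge\rho)>1/3$. Learners may be randomized.

**Theorem 1.** *Let $T$ exceed a universal constant. On every learner with budget $S$ and switching cost $c$:*

*(a) the B2DEP instances force regret $\Omega\big(\sqrt{N_0T}+k\big)$;*

*(b) the homogeneous instances force regret $\Omega\big(\sqrt{\min\{N_0,Q\}\,T}+k\big)$.*

In particular, if $T\ge k^3$ and $S\le T/k^2$, then homogeneous instances already force regret $\Omega(\sqrt{kT})$.

All our instances have Bernoulli payoffs and two baseline values. Arms with the larger value are called *top arms*. Ties among baselines can be removed by an arbitrarily small perturbation. In every construction $\mu_i(\tau)$ is nonincreasing in $i$, so even an incomplete pass of the ghost policy has average payoff at least $g^\star$. Hence

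$$
G_T(\pi_{\rm ghost})\ge Tg(m)\qquad\text{for all }m\in\mathcal K. \tag{1}
$$

We first isolate the statistical part of the argument.

**Lemma 1.** *Let $J\ge32$ be an integer and $\varepsilon=\frac1{64}\sqrt{J/T}$. Consider an instance $\nu_0$ and instances $\nu_m$, indexed by $J$ values $m\in\mathcal K$, that satisfy (1) and have all means in $[1/4,3/4]$. Suppose $\nu_m$ differs from $\nu_0$ only at delay $m$, where each mean is raised by at most $\varepsilon$. Suppose also that, for some $\gamma$:*

*(i) on every possible run of the learner, $\sum_t\mu_{I_t}(\tau_t)-c\Sigma_T\le(\gamma+\varepsilon/8)T$ when the means are those of $\nu_0$;*

*(ii) $g(m)\ge\gamma+\varepsilon/2$ in $\nu_m$, for each of the $J$ values $m$.*

*Then these instances force regret $\sqrt{JT}/256$ on the learner.*

*Proof.* Let $T_m$ count the pulls made at delay $m$. By (1), (i) and (ii), on $\nu_m$ we have

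$$
R_T\ge\varepsilon\,(3T/8-T_m).
$$

Choose $m$ with $\mathbb E_0T_m\le T/J$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the chain rule bounds the divergence between the laws of the history under $\nu_0$ and $\nu_m$ by $\frac{16}3\varepsilon^2T/J$. Pinsker's inequality gives

$$
\mathbb E_mT_m\le\frac TJ+T\sqrt{\frac{8\varepsilon^2T}{3J}}\le\frac T{16}.
$$

Thus $\mathbb E_mR_T\ge\varepsilon T/4$. By Markov's inequality, $T_m\le T/8$ with probability at least $1/2$, and in that case $R_T\ge\varepsilon T/4$. ∎

To apply Lemma 1 to unrestricted learners, we need many ranking policies that are nearly optimal among *all* schedules. We obtain them by letting the top arms recover linearly.

**Lemma 2.** *Let $J\ge32$ be an integer.*

*(a) If $2J\le k$ and $J^3\le T$, the B2DEP instances force regret $\sqrt{JT}/256$ on every learner.*

*(b) If $2J^2\le k$ and $J^5\le T$, so do the homogeneous instances.*

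*Proof.* Take $\varepsilon$ as in Lemma 1. Let $a=J$ in case (a) and $a=J^2$ in case (b), and put $b=a+J\le2a\le k$. In both cases $a^2J\le T$, so $\varepsilon b\le1/32$ and $8ab\le T$.

In $\nu_0$, the first $a$ arms have baseline $1/2+\varepsilon b$, the others have baseline $1/2$, and

$$
h(\tau)=\frac{1/2+\varepsilon\min\{\tau,b\}}{1/2+\varepsilon b}.
$$

The top arms have $d_i=b$. The other arms have $d_i=1$ in case (a) and $d_i=b$ in case (b). For $m=a,\dots,b-1$, obtain $\nu_m$ by raising $h(m)$ to $h(m+1)$. This keeps $h$ nondecreasing and raises each mean at delay $m$ by at most $\varepsilon$. All means lie in $[1/4,3/4]$. Set $\gamma=1/2+\varepsilon a$.

In $\nu_0$, a top arm pays $1/2+\varepsilon\min\{\tau,b\}$ and every other arm pays at most $1/2$. The finite delays of any one arm sum to at most $T$. Every sequence of pulls therefore has total mean at most

$$
T/2+\varepsilon a(T+b)\le(\gamma+\varepsilon/8)T,
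$$

which proves (i).

In $\nu_m$, a top arm pays $1/2+\varepsilon(m+1)$ at delay $m$. In case (a) the other arms pay $1/2$ at that delay, so $g(m)=\gamma+\varepsilon a/m\ge\gamma+\varepsilon/2$. In case (b) they pay $h(m+1)/2\ge1/2-\varepsilon(b-m-1)$, so

$$
g(m)\ge\gamma+\frac\varepsilon m\Big(a-(m-a)(b-m-1)\Big)\ge\gamma+\frac\varepsilon m\Big(a-\frac{J^2}4\Big)\ge\gamma+\frac\varepsilon2 .
$$

The last step uses $a=J^2$ and $m\le3a/2$. This proves (ii). ∎

In case (b), the $J$ candidate cycle lengths occupy only a $1/J$ fraction of the range $1,\dots,b$. This is what keeps alternation from paying much. Against a learner that switches rarely, they can occupy half of the range.

**Lemma 3.** *Let $J\ge32$ be an integer with $2J\le k$ and $J^3\le T$. Suppose that $64J^2S\le T$ or $J^5\le c^2T$. Then the homogeneous instances force regret $\sqrt{JT}/256$ on every learner with budget $S$ and switching cost $c$.*

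*Proof.* Take $\varepsilon$ as in Lemma 1, so that $4J\varepsilon\le1/16$. The first $J$ arms have baseline $3/4$, the others have baseline $3/4-4J\varepsilon$, and all $d_i=2J$. Let $\bar\mu(m)$ be the average of the first $m$ baselines, and let $\gamma=\bar\mu(2J)=3/4-2J\varepsilon$. In $\nu_0$, set $h(\tau)=\gamma/\bar\mu(\tau)$ for $\tau\le2J$, and $h(\tau)=1$ afterwards. Then $g(m)\le\gamma$ for all $m$, with equality for $m\le2J$.

For $J\le m<2J$ we have $\bar\mu(m)-\bar\mu(m+1)=4J^2\varepsilon/(m(m+1))\ge\varepsilon$, and therefore

$$
h(m+1)-h(m)\ge\frac{\gamma\,\varepsilon}{(3/4)^2}\ge\varepsilon .
$$

For these $m$ we may thus define $\nu_m$ by adding $\varepsilon$ to $h(m)$. All means lie in $[1/4,3/4]$. In $\nu_m$ we have $g(m)=\gamma+\varepsilon\bar\mu(m)\ge\gamma+\varepsilon/2$, which is (ii).

To check (i), cut a run into $\Sigma_T+1$ segments at its switches, and consider a segment whose playlist has length $\ell$. In every complete cycle after the first, all delays equal $\ell$. The average payoff of such a cycle in $\nu_0$ is at most $h(\ell)\bar\mu(\ell)\le\gamma$. The first cycle and a final incomplete cycle contain at most $2J$ pulls of top arms. Each of these exceeds $\gamma$ by at most $2J\varepsilon$, and no other arm ever exceeds $\gamma$. Hence

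$$
\sum_t\mu_{I_t}(\tau_t)-c\Sigma_T\le\gamma T+4J^2\varepsilon(\Sigma_T+1)-c\Sigma_T .
$$

If $64J^2S\le T$, the excess over $\gamma T$ is at most $8J^2S\varepsilon\le\varepsilon T/8$. If $J^5\le c^2T$, then $4J^2\varepsilon\le c$, and the excess is at most $4J^2\varepsilon\le\varepsilon T/8$. ∎

The next lemma, proved in the supplementary material, covers small effective numbers of policies and gives the additive term.

**Lemma 4.** *If $T$ exceeds a universal constant, the homogeneous instances force regret $\Omega(\sqrt T+k)$ on every learner.*

*Proof of Theorem 1.* It suffices to force each of the two summands separately. Lemma 4 gives the summand $k$.

For (a), use Lemma 2(a) with $J=\lfloor N_0/8\rfloor$ if $N_0\ge256$, and Lemma 4 otherwise.

For (b), let $X$ be the largest of

$$
\min\{\sqrt k,T^{1/5}\},\qquad\min\{N_0,\sqrt{T/S}\},\qquad\min\{N_0,(c^2T)^{1/5}\}.
$$

Then $\min\{N_0,Q\}\le3X$. If $X<256$, use Lemma 4. Otherwise take $J=\lfloor X/8\rfloor$. Lemma 2(b) applies if $X$ is the first quantity, and Lemma 3 applies if it is the second or the third. ∎

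## 5 Matching the lower bounds

Our algorithm searches for the best ranking policy, but abandons the search once it can certify that some alternation is at least as good. The benefit of alternation is quantified by the following extension of Fact 1 of Cella and Cesa-Bianchi (2020).

**Fact 1.** *If a learner plays complete passes of $\pi_{m_1},\dots,\pi_{m_\ell}$, followed by at most one incomplete pass, then*

$$
R_T\le3k+c\Sigma_T+\sum_{j\le\ell}m_j\big(g^\star-g(m_j)\big)-\sum_{j<\ell}\ \sum_{m_{j+1}<i\le m_j}\big(\mu_i(m_j+m_{j+1})-\mu_i(m_j)\big). \tag{2}
$$

*Proof.* Credit each pull of an arm with the mean of the next pull of that arm. Credit its last pull with the mean of its first pull, which is the baseline. The total is unchanged. Arm $i$ always occupies position $i$ of a pass, so its pull in pass $j$ is credited at least $\mu_i(m_j)$. If the next pass omits $i$, it is credited at least $\mu_i(m_j+m_{j+1})$. Finally, $G_T(\pi_{\rm ghost})\le Tg^\star+2k$ and $T\le\sum_jm_j+k$. ∎

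Partition $\mathcal K$ into *blocks* $\mathcal K_a=\{m\in\mathcal K:a\le m<2a\}$, for $a=1,2,4,\dots$. For $m\le n$, let

$$
v(m,n)=\frac1m\sum_{i\le m}\mu_i(n).
$$

Then $g(m)=v(m,m)\le v(m,n)$. Since playing $\pi_n$ provides an estimate of $v(m,n)$, it can rule out shorter policies as well.

**Tests.** Let $L(\eta)=\ln(2^{16}k^2\eta^2T/\delta)$. A *test* of $n$, with threshold $\theta$ and width $w$, starts with one pass of $\pi_n$ whose payoffs are ignored. Then, for $\eta=\frac12,\frac14,\dots$, it does the following.

1. Continue playing $\pi_n$ until $\lceil L(\eta)/(n\eta^2)\rceil$ passes have followed the first one.
2. For each $m\le n$ in the block of $n$, let $\hat v(m,n)$ be the average payoff of arms $1,\dots,m$ in these passes.
3. If $\hat v(n,n)\le\theta-9\eta$, stop and *reject* $n$. Otherwise, if $\eta\le w/20$, stop and *accept* $n$.

The *precision* of a test is the value of $\eta$ when it stops or is interrupted by the horizon. During the initial pass this value is $1/2$.

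**Certificates.** Suppose $m<n<p$ lie in one block and have been rejected. Let $\eta$ be the largest of their three precisions, and let $u$ be the algorithm's current upper bound on $g^\star$. Define

$$
D=u-\min\{g(m),g(n)\},
$$

$$
B=\sum_{m<i\le n}\big(\mu_i(p)-\mu_i(n)\big)=n\,v(n,p)-m\,v(m,p)-n\,v(n,n)+m\,v(m,n).
$$

Compute $\hat D$ and $\hat B$ by substituting the final estimates of the three tests. The triple $(m,n,p)$ is a *certificate* if

$$
\hat B-4n\eta\ \ge\ 2c+(\hat D+\eta)\max\{m+n,\,2T/S\}. \tag{3}
$$

**Algorithm 1** ($\pi_{\rm alt}$). The inputs are $T$, $S$, $c$ and $\delta\in(0,1)$. Execution ends after $T$ pulls.

```
u ← 1,  w ← 1,  r ← 1
while w ≥ 1/√T:                                          (one stage)
    θ ← u − w/4,  A ← K
    repeat
        draw n uniformly from A and test it; let η be the precision
        if n is rejected:
            remove from A every m ≤ n in the block of n
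                with v̂(m,n) + η ≤ θ
            if policies rejected in this stage form a certificate (m',n',p'):
                ⌈S/2⌉ times, play one pass of π_n' and one pass of π_m'
                then play π_m' until the horizon
    until n is accepted or A is empty
    if n was accepted then r ← n else u ← θ
    w ← 3w/4
play π_r until the horizon
```

A rejected policy removes itself from the active set $A$, so no policy is tested twice in one stage.

**Theorem 2.** *For every $\beta\in[0,1]$ and every $\beta$-balanced instance, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
R_T=O\Big(\big(\sqrt{N_\beta T}+k\big)\ln^4\frac k\delta\Big)
\qquad\text{and}\qquad \Sigma_T\le S+S_0,
$$

*where $S_0=O\big(\min\{k\ln T,\ T^{1/3}\ln^3(T/\delta)\}\big)$.*

To respect a hard budget $S\ge2S_0$, run the algorithm with $\lfloor S/2\rfloor$ and stop switching if the budget is exhausted. Taking $\delta=1/T$ gives a bound in expectation. For these budgets, Theorems 1 and 2 match up to logarithmic factors, both for $\beta=0$ and for every fixed $\beta\in(0,1/2]$.

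The regret bound has no factor of $\ln T$. So for a large fixed $k$, a fixed $\delta$ and $c=0$, the advantage over all learners with $o(T)$ switches persists as $T\to\infty$. Frequent switching can be necessary even at unit cost: for $T^{1/3}\le k\le T^{3/5}$, the optimal rate $T^{3/5}$ on balanced instances requires $\widetilde\Omega(T^{3/5})$ switches.

We begin the analysis with the accuracy of the tests. Let $\mathcal E$ be the event that every estimate computed at a value $\eta$ has error at most $\eta$.

**Lemma 5.** *A stage of width $w$ uses only values $\eta>w/40$, and each value $\eta$ is used in $O(L(\eta))$ stages. Moreover, $\mathbb P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, the inequalities $u-w\le g(r)\le g^\star\le u$ hold between stages, and every test of $n$ with precision $\eta$ satisfies*

$$
\theta-g(n)<20\eta,\qquad g^\star-g(n)\le30\eta. \tag{4}
$$

*If $n$ is rejected, then also $\theta-g(n)\ge8\eta$.*

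*Proof.* A value $\eta<1/2$ is reached only if $2\eta>w/20$, which gives the first claim. Put $x=40\eta\sqrt T$, so that $x>1$ and $L(\eta)\ge\ln(40k^2x^2/\delta)$. The value $\eta$ is used only when $T^{-1/2}\le w<40\eta$. There are at most $1+4\ln x\le4x$ such stages.

In a block, $m\le n$ implies $m\ge n/2$. Each estimate therefore averages at least $L(\eta)/(2\eta^2)$ payoffs, all collected at delay $n$. By the Hoeffding–Azuma inequality, it fails with probability at most $2e^{-L(\eta)}\le\delta/(20k^2x^2)$. There are at most $k^2$ estimates per stage and value of $\eta$. As $x$ ranges over a geometric sequence, the total failure probability is at most $\sum_\eta\delta/(5x)\le\delta/2$.

Now assume $\mathcal E$. The stated invariant holds initially. An accepted policy has $g(n)>\theta-10\eta\ge u-3w/4$. A removed policy has $g(m)\le v(m,n)\le\theta$. So both ways of ending a stage preserve the invariant.

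If $\eta<1/2$, the test did not reject at $2\eta$, and hence $\theta-g(n)<20\eta$. For $\eta=1/2$ this is trivial. The second part of (4) follows from $g^\star-\theta\le w/4<10\eta$. The last claim follows from the rejection rule. ∎

To count the tests, we measure recovery with the potential

$$
\Phi(m)=\sum_{i\le m}\big(\mu_i(m)-\mu_i(i)\big)\in[0,m].
$$

**Fact 2.** *On a $\beta$-balanced instance, for all $m\le n$ in $\mathcal K$ and every arm $j$,*

$$
0\le m\big(v(m,n)-g(m)\big)\le\Phi(n)-\Phi(m)\le(n-m)+n\,|g(n)-g(m)|, \tag{5}
$$

$$
\mu_j(n)-\mu_j(m)\ge\frac\beta n\big(\Phi(n)-\Phi(m)\big). \tag{6}
$$

*Proof.* We have $\Phi(n)-\Phi(m)=\sum_{i\le n}\big(\mu_i(n)-\mu_i(\max\{i,m\})\big)$. All terms are nonnegative, and those with $i\le m$ give the lower bound in (5). Each term is at most $\mu_i(n)-\mu_i(m)$, which together with balance gives (6). Finally,

$$
\Phi(n)-\Phi(m)\le ng(n)-mg(m)=(n-m)g(m)+n\big(g(n)-g(m)\big).\qquad∎
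$$

The next lemma is the main step. Define the nonincreasing function

$$
H(\Delta)=\min\left\{k,\ \frac1\Delta,\ \sqrt{\frac1\beta\Big(\frac c\Delta+\min\Big\{k,\frac1\Delta\Big\}+\frac TS\Big)}\right\},
$$

where the last entry is $\infty$ if $\beta=0$. Note that $H(\Delta)\ge1$ for $\Delta\le1$.

**Lemma 6.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and, for every block and every $\eta$, the whole run contains $O\big(H(\eta)L(\eta)^2\big)$ tests of precision $\eta$ in that block.*

*Proof.* Fix a stage. For a block $\mathcal K_a$ and $\Delta\in\{\frac12,\frac14,\dots\}$, the *class* $(a,\Delta)$ consists of the $m\in\mathcal K_a$ with $\Delta<\theta-g(m)\le2\Delta$. Split each class into *cells* according to the value of $\lfloor2\Phi(m)/(a\Delta)\rfloor$. The cells are determined at the start of the stage. By Lemma 5, on $\mathcal E$ a policy rejected with precision $\eta$ belongs to a class with

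$$
4\eta\le\Delta<20\eta. \tag{7}
$$

*Step 1: on $\mathcal E$, only $O(H(\Delta))$ cells of class $(a,\Delta)$ contain a rejected policy.* The class has at most $\min\{k,4/\Delta\}$ nonempty cells, so only the last entry of $H$ needs proof. Let $\beta>0$, and let $M$ be the least positive integer with

$$
\beta M^2\ge480\Big(\frac c\Delta+\min\Big\{k,\frac1\Delta\Big\}+\frac TS\Big).
$$

In particular $M\ge10$. Suppose that $2M+1$ cells contain rejected policies, and pick one such policy from each. Let $m<n<p$ be the smallest, the median and the largest. We show that they form a certificate, so that testing stops.

Since $\Phi$ is nondecreasing, both $\Phi(n)-\Phi(m)$ and $\Phi(p)-\Phi(n)$ are at least $(M-1)a\Delta/2$. Also $|g(n)-g(m)|\le\Delta$ and $n<2a$, so (5) gives

$$
n-m\ge(M-5)a\Delta/2\ge Ma\Delta/4 .
$$

In addition, $n-m\ge M$. By (6) and $p<2a$, every arm $j$ satisfies $\mu_j(p)-\mu_j(n)\ge\beta(M-1)\Delta/4\ge\beta M\Delta/5$. Multiplying these bounds,

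$$
B\ge\frac{\beta M^2\Delta}{20}\max\{1,a\Delta\}\ge24\Big(c+a\Delta+\frac{\Delta T}S\Big),
$$

where we used $\max\{1,a\Delta\}\min\{k,1/\Delta\}\ge a$.

By (7), the largest of the three precisions satisfies $\eta\le\Delta/4$. The left side of (3) is therefore at least $B-8n\eta\ge B-4a\Delta$. Since $w<40\eta$, we also have $\hat D+\eta\le2\Delta+w/4+2\eta\le5\Delta$. The right side of (3) is thus at most $2c+20a\Delta+10\Delta T/S$, and (3) holds.

*Step 2: each cell receives few tests.* Suppose $n$ is rejected with precision $\eta$ and all estimates so far are accurate. For any $m\le n$ in the same cell, (5) and (7) give

$$
\hat v(m,n)+\eta\le g(m)+\Delta/2+2\eta\le\theta .
$$

So all these $m$ are removed.

Fix a cell. Let $Y_j$ be the number of its active members that exceed the $j$-th policy drawn from it, at the time of that draw. Set $Y_j=0$ if there is no such draw or if an earlier estimate was inaccurate. If a $(j+1)$-th draw occurs with all earlier estimates accurate, then the $j$-th was rejected, and at most $Y_j$ members are still active. Given that a draw falls in the cell, it is uniform over the active members. Hence $\mathbb EY_{j+1}\le\mathbb EY_j/2$, and so $\mathbb EY_j\le k2^{-j}$.

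On $\mathcal E$, a $(j+1)$-th draw requires $Y_j\ge1$. Take $j=\lceil\log_2(8k^2w\sqrt T/\delta)\rceil$. There are at most $k$ nonempty cells. The probability that $\mathcal E$ holds and some cell of this stage receives more than $j$ tests is therefore at most $\delta/(8w\sqrt T)$. These probabilities sum to at most $\delta/2$ over the stages.

*Step 3: counting.* Fix a block and a value $\eta$. In a stage that uses $\eta$ we have $w<40\eta$, so the bound of Step 2 is $O(L(\eta))$. By (7), rejections of precision $\eta$ come from at most three classes of the block, each with $H(\Delta)\le H(\eta)$. All tests of a stage except possibly the last are rejections. The stage thus contains $O(H(\eta)L(\eta))$ tests of precision $\eta$ in the block. By Lemma 5 there are $O(L(\eta))$ such stages. ∎

*Proof of Theorem 2.* We work on the event of Lemma 6.

*Switches.* There are $O(\ln T)$ stages, each with at most $k$ tests. Alternatively, $H(\eta)\le1/\eta$ and Lemma 6 bound the number of tests with $\eta\ge T^{-1/3}$ by $O(T^{1/3}\ln^3(T/\delta))$. A completed test of smaller precision lasts at least $T^{2/3}$ rounds, so there are at most $T^{1/3}+1$ other tests. Each test causes at most one switch, and at most $S+1$ switches occur after testing ends. This proves the bound on $\Sigma_T$. Switches outside the alternation cost $O(k\ln T)$ in total.

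We now bound the remaining terms of (2).

*Play after testing.* If the while loop terminates, then $g^\star-g(r)<T^{-1/2}$, and the rest of the run contributes at most $\sqrt T$.

Suppose instead that a certificate $(m,n,p)$ is found with $T'$ rounds left. On $\mathcal E$, condition (3) implies

$$
B-2c\ge D\max\{m+n,\,2T/S\},
$$

and we have $g^\star-\min\{g(m),g(n)\}\le D\le1$. Because the three policies share a block, $m+n\ge p$. So each complete pair of passes $(\pi_n,\pi_m)$ adds at least $B$ to the last sum in (2). If $P$ pairs are completed, these $T'$ rounds contribute at most

$$
DT'-PB+c(2P+2),
$$

including their switching costs. If $P=\lceil S/2\rceil$, this is at most $2c$. Otherwise $T'<(P+1)(m+n)$, and it is at most $2k+2c$.

*Tests.* Write $N=N_\beta$ and $\varepsilon=\sqrt{N/T}$. We claim that $H(\varepsilon)\le N$. This is clear if $N=k$. It also holds if $N=T^{1/3}$, since then $1/\varepsilon=N$. Otherwise $N=Q/\sqrt\beta\ge Q$. In that case $N\ge(c^2T)^{1/5}$ gives $c/\varepsilon\le(c^2T)^{2/5}$, and $N\ge\min\{\sqrt k,T^{1/5}\}$ gives $\min\{k,1/\varepsilon\}\le\min\{k,T^{2/5}\}$. Hence $H(\varepsilon)\le Q/\sqrt\beta$, as claimed.

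By (4), tests of precision at most $\varepsilon$ contribute at most $30\varepsilon T=30\sqrt{NT}$ altogether. A test of precision $\eta$ in block $\mathcal K_a$ lasts at most $4a+L(\eta)/\eta^2$ rounds. By (4) and Lemma 6, the remaining tests contribute at most a constant times

$$
\sum_a\sum_{\eta>\varepsilon}H(\eta)L(\eta)^2\Big(a\eta+\frac{L(\eta)}\eta\Big)
=O\Big(k\ln^3\frac T\delta+\frac{N L(\varepsilon)^3\ln k}\varepsilon\Big).
$$

For the first term we used $\eta H(\eta)\le1$ and $\sum_aa\le2k$. For the second we used $H(\eta)\le N$, the bound $O(\ln k)$ on the number of blocks, and $L(\eta)=L(\varepsilon)+2\ln(\eta/\varepsilon)$.

Now $N/\varepsilon=\sqrt{NT}$ and $L(\varepsilon)=\ln(2^{16}k^2N/\delta)=O(\ln(k/\delta))$. Finally, treating $T\le k^4$ and $T>k^4$ separately shows that $k\ln^3(T/\delta)=O\big(k\ln^3(k/\delta)+\sqrt T\big)$. Adding up the contributions proves the theorem. ∎

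## 6 Conclusions

On the full B2DEP model, the $\sqrt{kT}$ rate for learning the best ranking policy is optimal for $T\ge k^3$, even though the ordering is known. The additive $k^2$ can be reduced to $k$ and no further. On balanced instances, rare switching costs a factor of about $k^{1/4}$ at long horizons, and removing this factor takes a number of switches linear in $T$.

This cost comes from requiring the arms of a playlist to be distinct. If an arm could appear twice, the final alternation of Algorithm 1 would be a single playlist, and $S_0$ changes of playlist would suffice for the faster rate.

Our results leave open the logarithmic factors, the exact dependence on $\beta$ as $\beta\to0$, and the minimax regret for budgets below $2S_0$.

## Supplementary material: Proof of Lemma 4

Switching costs only increase the regret, so we take $c=0$.

**The term $\sqrt T$.** Let $\mu_1=3/4$, let $\mu_i=1/2$ for $i>1$, and let all $d_i=1$. Define $\nu_+$ and $\nu_-$ by $h(1)=\frac43\big(\frac58\pm\varepsilon\big)$, with $\varepsilon=1/(10\sqrt T)$.

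If $\varepsilon$ were zero, arm 1 would pay $1/2+\min\{\tau,2\}/8$, and every sequence of pulls would have total mean at most $5T/8+1/4$. Relative to that instance, a pull at delay 1 gains at most $\varepsilon$ in $\nu_+$ and loses at least $2\varepsilon/3$ in $\nu_-$. Also, $g(1)=5/8+\varepsilon$ in $\nu_+$ and $g(2)=5/8$ in $\nu_-$. If $T_1$ counts the pulls at delay 1, then (1) gives

$$
R_T\ge\varepsilon(T-T_1)-\tfrac14\quad\text{on }\nu_+,\qquad R_T\ge\tfrac23\varepsilon T_1-\tfrac14\quad\text{on }\nu_- .
$$

The divergence between the two laws of the history is at most $\frac{16}3(2\varepsilon)^2T=16/75$. By Pinsker's inequality, their total variation distance is less than $1/3$. Hence $\mathbb P_+(T_1\le T/2)+\mathbb P_-(T_1>T/2)>2/3$. On one of the two instances, $R_T\ge\sqrt T/30-1/4$ with probability greater than $1/3$. Since $R_T\ge-1/4$ always, that instance also gives $\mathbb ER_T=\Omega(\sqrt T)$.

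**The term $k$.** By the first part, we may assume $k\ge C\sqrt T$ for a large universal constant $C$. Let

$$
a=4\lfloor k/32\rfloor,\qquad q=\Big\lfloor\frac{4(T-a)}{5a}\Big\rfloor,\qquad r=\Big\lfloor\frac{T-a}q\Big\rfloor .
$$

Since $T\ge8a$, we have $5\le q\le T/a$ and $5a/4\le r\le3a/2\le k$. Moreover, $T=a+qr+e$ with $0\le e<q$.

The first $a$ arms have baseline 1, the others have baseline $1/2$, and all $d_i=T$. Let $h(\tau)=0$ for $\tau<a$, and $h(\tau)=3/4$ for $a\le\tau<r$. For $\tau\ge r$, let $h(\tau)=3/4$ in instance $\nu$ and $h(\tau)=1$ in instance $\nu'$.

Among the first $r$ rounds, let $F$ count the pulls of non-top arms, and let $F'$ count the repeated pulls of top arms. At most $a$ rounds are first pulls of top arms, so $F+F'\ge r-a\ge a/4$. All finite delays in these rounds are smaller than $r$. Hence $(F,F')$ has the same law under $\nu$ and $\nu'$.

In $\nu$, the ghost policy is $\pi_a$, which earns $3T/4+a/4$. The learner's total mean is at most $3T/4+a/4-F/4$. So $R_T\ge F/4$.

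In $\nu'$, the ghost policy is $\pi_r$, because $g(r)\ge5/6$, while $g\le3/4$ before $r$ and $g$ decreases after $r$. It earns at least $T/2+a(q+1)/2$. A repeated pull of a top arm at delay $\tau$ has mean at most

$$
\frac12+\frac\tau{2r}-\frac1{12}\,\mathbb I\{\tau<r\}.
$$

For $a\le\tau<r$ this uses $a/(2r)\ge1/3$, and the other cases are immediate.

Suppose the learner pulls $j\le a$ distinct top arms. Their first pulls occur in distinct rounds, and so do their last pulls. Their finite delays therefore sum to at most $j(T-j)\le a(T-a)$. The learner's total mean is thus at most

$$
\frac T2+\frac a2+\frac{a(T-a)}{2r}-\frac{F'}{12}\le\frac T2+\frac{a(q+1)}2+\frac q2-\frac{F'}{12}.
$$

So $R_T\ge F'/12-T/a$ on $\nu'$.

At least one of the events $\{F\ge a/8\}$ and $\{F'\ge a/8\}$ has probability at least $1/2$. On the corresponding instance, $R_T\ge a/96-T/a$ with probability at least $1/2$, and $\mathbb ER_T\ge a/192-T/a$. Both bounds are $\Omega(k)$ when $C$ is large enough. ∎
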